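\documentclass[11pt]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{assumption}{Assumption}
\newtheorem{model}{Model}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\xs}{x_\star}
\newcommand{\Xs}{X_\star}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator*{\argmin}{argmin}

\title{Quadratic equalities with an unknown measurement distribution:\\
Robust phase retrieval of (most) stable signals}
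\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an algorithm for recovering a real or complex signal of dimension $n$
from $O(n)$ phaseless measurements whose distribution is unknown. The
measurement vectors are i.i.d., and we assume only that their one-dimensional
marginals have a bounded moment of some order $q>2$. An adversary may
overwrite any fraction $p<1/2$ of the measurements, at positions independent
of the measurement vectors. Outside an exceptional set of exponentially small
measure, the algorithm recovers every signal that the distribution determines
stably. The exceptional set is empty for all isotropic log-concave
distributions, among others. The algorithm solves a number of semidefinite
programs independent of the dimension, and then takes prox-linear steps that
converge quadratically. Duchi and Ruan obtained this convergence for real
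Gaussian measurements and $p<1/4$.
\end{abstract}

\section{Introduction}

Let $\F$ be $\R$ or $\C$. Given vectors $a_1,\dots,a_m\in\F^n$ and numbers
$b_1,\dots,b_m$, the task is to find an unknown signal $\xs\in\F^n$, up to a
global sign or phase, knowing that
\begin{equation}\label{eq:problem}
  b_i=|\ip{a_i}{\xs}|^2 \quad\text{for most } i .
\end{equation}
The remaining $b_i$ are arbitrary. This is phase retrieval with outliers.

Duchi and Ruan~\cite{DR} approach it by minimizing
$\frac1m\sum_i\big||\ip{a_i}{x}|^2-b_i\big|$ with the prox-linear method. For
real standard Gaussian $a_i$ and $m\gtrsim n$, their main theorem gives
iterates with relative error at most $2^{-2^k}$. The outliers lie at random
positions, and their fraction must be below $1/4$ when their values are
adversarial, or below $1/\pi$ when their values are independent of the $a_i$.

The local part of their analysis is far more general than this theorem. It
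uses only growth of the objective around the signal, called \emph{stability},
and a bound on the norm of the measurement matrix. Gaussianity is needed to
find a starting point. Even without outliers, their initializer requires the
covariance of $a_i$, conditional on $b_i$ being small, to be close to the
identity minus a multiple of $\xs\xs^*$. Stability implies nothing of this
kind. It is therefore natural to ask whether a stable signal can be found
efficiently when nothing else is known about the measurements.

We show that it can, for all but an exponentially small set of signals. Let the
$a_i$ be independent copies of any random vector whose marginals have a bounded
$q$th moment for some $q>2$, and let the outlier fraction be any $p<1/2$. There
is a set of directions of measure at most $3e^{-cn}$ outside which our algorithm
recovers all stable signals simultaneously from $m\ge Cn$ measurements, at the
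rate $2^{-2^k}$. The coordinates of $a_i$ may be dependent, discrete or heavy
tailed, and may satisfy polynomial identities. If the two-dimensional marginals
have a density bounded below near the origin, then every signal is stable and
there are no exceptions. Theorem~\ref{thm:main} is the precise statement.

\subsection{Related work on outliers and non-Gaussian measurements}

Global recovery guarantees with outliers have concentrated on Gaussian
measurements. Hand~\cite{Hand} shows that the $\ell_1$ form of the semidefinite
relaxation PhaseLift~\cite{CSV,CL} corrects a small constant fraction of
arbitrary errors. Zhang, Chi and Liang~\cite{ZCL} and Hand and
Voroninski~\cite{HV} obtain results of this type without lifting. Huang, Li and
Xu~\cite{HLX} allow adversarial positions and find the exact fractions, about
$0.1185$ and $0.2043$, tolerated by the global minimizers of the intensity and
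amplitude $\ell_1$ losses. Kim and Lee~\cite{KimLee} analyze robust alternating
minimization locally, and Das and Batra~\cite{DB} allow some of the Gaussian
vectors themselves to be corrupted. Local convergence of composite methods is
understood in considerable generality~\cite{CCD}, but a recent treatment of the
prox-linear method under heavy-tailed noise~\cite{HT} again establishes its
initializer for Gaussian vectors.

Efficient methods for other measurements use specific structure: independent
sub-Gaussian coordinates~\cite{CCG,KrLiu,KS}, spherical $4$-designs~\cite{KRT},
or random masks~\cite{HL}. Some results hold for typical signals only. Kimmel
and Liu~\cite{KimmelLiu} recover almost all signals up to a constant error from
unitary $2$-designs, and Dudeja and Bakhshizadeh~\cite{DuB} analyze linearized
message passing for random signals and subsampled Hadamard matrices. Eldar and
Mendelson~\cite{EM} treat general sub-Gaussian distributions under a stability
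assumption, with an estimator defined by non-convex minimization. We know of no
earlier efficient method that works from $O(n)$ measurements under moment and
stability assumptions alone and tolerates outliers, or that does so for all
isotropic log-concave distributions.

\subsection{Contributions and outline}

In this generality the semidefinite relaxation need not determine the signal.
We use it only to produce a convex set of matrices that contains $\xs\xs^*$ and
whose members all predict the clean measurements well. The argument then has two
parts.

Section~\ref{sec:algorithm} is deterministic. We show that a search tree of
bounded size finds a member of this convex set whose second eigenvalue is small.
Such a matrix can still be far from rank one, because its many small eigenvalues
can carry most of its trace. The algorithm succeeds unless the measurements of
$\xs$ can be imitated by those of a different signal plus such a diffuse matrix.

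Section~\ref{sec:identifiable} shows that this imitation is rarely possible. For
a typical signal $x$, the measurement vectors nearly orthogonal to $x$ have a
second moment matrix with only a bounded number of small eigenvalues. This holds
for every well-conditioned distribution with $q>2$ moments, and it rules out a
diffuse part.

Section~\ref{sec:outliers} treats sampling and outliers and states the main
theorem. The probabilistic proofs are in the appendices.

\paragraph{Notation}
Throughout, $n\ge2$. We write $u^*$ for the conjugate transpose,
$\ip{u}{v}=u^*v$, and $\|u\|$ for the Euclidean norm. For matrices,
$\ip{X}{Y}=\tr(X^*Y)$, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ are the
operator, Frobenius and nuclear norms. The $j$th largest singular value is
$s_j(\cdot)$. Let $\Omega=\{\pm1\}$ if $\F=\R$ and
$\Omega=\{\pm1,\pm\sqrt{-1}\}$ if $\F=\C$. A standard Gaussian vector in $\F^n$
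has independent $N(0,1)$ real coordinates. With
$\dist(y,x)=\min_{\omega\in\F,|\omega|=1}\|y-\omega x\|$ we have
\begin{equation}\label{eq:dist}
  \tfrac1{\sqrt2}\|x\|\dist(y,x)\le\|yy^*-xx^*\|_F\le\|yy^*-xx^*\|_1
  \le(\|x\|+\|y\|)\dist(y,x).
\end{equation}
The first inequality follows by factoring the right side of
$\|yy^*-xx^*\|_F^2\ge\frac12(\|x\|^2+\|y\|^2)^2-2|\ip{x}{y}|^2$. The last follows
from $yy^*-xx^*=y(y-x)^*+(y-x)x^*$.

\section{Composite optimization, initialization and convergence analysis}
\label{sec:algorithm}

The $a_i$ are independent copies of a random vector $a\in\F^n$. The following
assumption is in force throughout.

\begin{assumption}\label{as:moment}
For some $q>2$, we have $\E|\ip{a}{v}|^q\le1$ for all unit vectors $v$.
\end{assumption}

The bound $1$ fixes the scale, and in examples we tacitly multiply $a$ by a
constant to meet it. By Jensen's inequality we may take $q\le4$. For Hermitian
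$\Delta$ define
\[
  \Sigma=\E[aa^*]\preceq I,\qquad L(\Delta)=\E|a^*\Delta a|.
\]
Then $L$ is a seminorm and $|\ip{\Sigma}{\Delta}|\le L(\Delta)\le\|\Delta\|_1$.
If $X\succeq0$ and $\tr X\le1$, convexity gives $\E(a^*Xa)^{q/2}\le1$. Hence, for
every event $B$ and every $T>0$,
\begin{equation}\label{eq:ui}
  \E[a^*Xa\,\ind_B]\le\P(B)^{1-2/q},\qquad \E(a^*Xa-T)_+\le T^{1-q/2}.
\end{equation}

We discard unusually long measurement vectors and keep the indices
$\mathcal K=\{i:\|a_i\|^2\le\sqrt{mn}\}$. Set
\[
  F(X)=\frac1m\sum_{i\in\mathcal K}|a_i^*Xa_i-b_i|,\qquad f(y)=F(yy^*),\qquad
  \widehat\Sigma=\frac1m\sum_{i\in\mathcal K}a_ia_i^*.
\]
Thus $f$ is the objective of~\cite{DR} on the retained measurements. Its convex
model at a point $z$ is
\[
  f_z(y)=\frac1m\sum_{i\in\mathcal K}\Big||\ip{a_i}{z}|^2
   +2\Real\big(\overline{\ip{a_i}{z}}\ip{a_i}{y-z}\big)-b_i\Big|.
\]

\begin{algo}\label{alg}
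The input is the data and three numbers $p\in[0,\frac12)$ and
$\kappa,\epsilon\in(0,1]$. Put $\tau=\kappa^4\epsilon/81$.
\begin{enumerate}
\item Find $\widehat X\in\argmin_{X\succeq0}F(X)$. Set
  $s=3(\tr\widehat X)^{1/2}/\kappa$ and
  \[
    \mathcal C=\big\{X\succeq0:\ \tr X\le s^2,\
      F(X)\le F(\widehat X)+(\tfrac12-p)\tau s^2\big\}.
  \]
\item Grow a tree of vectors with root $0$ and depth $\lceil36/\tau^2\rceil$. At
  a node $z$, let $X_z$ be the Frobenius projection of $zz^*$ onto $\mathcal C$.
  Let $u_1,\dots,u_n$ be orthonormal eigenvectors of $X_z-zz^*$, ordered by
  decreasing modulus of their eigenvalues. The children of $z$ are
  \[
    z+\frac{\tau s}{6}\,\omega u_j,\qquad \omega\in\Omega,\quad
    j\le J:=\min\{n,\lceil18/\tau^2\rceil\}.
  \]
\item At every node let $y_z$ be a leading eigenvector of $X_z$ with
  $\|y_z\|^2=\|X_z\|$. Let $x_0$ minimize $f$ among the $y_z$.
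\item For $k\ge0$ set $x_{k+1}=\argmin_y\{f_{x_k}(y)+2\|y-x_k\|^2\}$.
\end{enumerate}
\end{algo}

The tree has $\exp(O(\tau^{-2}\log(1/\tau)))$ nodes, a number independent of $m$
and $n$. Each node costs one semidefinite program and two eigendecompositions.
Step 4 is the prox-linear method. As in the recovery theorems of~\cite{DR}, we
take the convex subproblems to be solved exactly.

\subsection{Conditions for quadratic convergence}

The analysis rests on two conditions on the signal and one on the data. The
first is the stability condition of~\cite{DR}, imposed on the expected
noiseless objective.

\begin{condition}\label{cond:stable}
A signal $x\ne0$ is \emph{$\kappa$-stable} if
$L(yy^*-xx^*)\ge\kappa\|x\|\dist(y,x)$ for all $y\in\F^n$.
\end{condition}

This says that signals far from $x$ have measurements far from those of $x$.
For example, let $\F=\R$ and suppose that the small-ball assumption of~\cite{DR}
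holds, namely $\P(|\ip{a}{u}|\wedge|\ip{a}{v}|\ge t_0)\ge p_0$ for all unit
$u,v$. Then $L(yy^*-xx^*)\ge t_0^2p_0\|y-x\|\|y+x\|$, so every signal is
$t_0^2p_0$-stable.

The second condition asks that an unknown diffuse background cannot hide the
signal.

\begin{condition}\label{cond:ident}
A signal $x\ne0$ is \emph{$(\delta,\epsilon)$-identifiable} if, for all
$y\in\F^n$ and Hermitian $W$,
\[
  0\preceq W\preceq\epsilon\|x\|^2I\ \text{ and }\
  L(yy^*+W-xx^*)\le\epsilon\|x\|^2
  \quad\text{imply}\quad\dist(y,x)\le\delta\|x\|.
\]
\end{condition}

Both conditions are invariant under scaling of $x$, and the second becomes
weaker as $\epsilon$ decreases. The last condition compares $F$ with its
population counterpart. Write $\Xs=\xs\xs^*$.

\begin{condition}\label{cond:data}
The data are \emph{$(p,\gamma)$-regular} for $\xs$ if $\widehat\Sigma\preceq2I$
and, for all Hermitian $\Delta$,
\[
  F(\Xs+\Delta)-F(\Xs)\ge(1-2p)\big(L(\Delta)-\gamma\|\Delta\|_1\big).
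\]
\end{condition}

\begin{theorem}\label{thm:det}
Given $p\in[0,\frac12)$ and $\kappa,\epsilon\in(0,1]$, put
\begin{equation}\label{eq:constants}
  \lambda=\frac{(1-2p)\kappa}{2},\qquad\delta=\frac{\lambda^2}{48},\qquad
  \gamma=\frac{\tau}{4}=\frac{\kappa^4\epsilon}{324}.
\end{equation}
Suppose that $\xs$ is $\kappa$-stable and $(\delta,\epsilon)$-identifiable, and
that the data are $(p,\gamma)$-regular for $\xs$. Then Algorithm~\ref{alg}
satisfies $\dist(x_k,\xs)\le2^{-2^k}\|\xs\|$ for all $k\ge0$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:det}}

We begin with two consequences of stability.

\begin{lemma}\label{lem:stable}
Let $\kappa\in(0,1]$ and let $x$ be $\kappa$-stable. Then
$\Sigma\succeq\frac{\kappa^2}{4}I$, and
$\|yy^*-xx^*\|_1\le11\kappa^{-2}L(yy^*-xx^*)$ for all $y$.
\end{lemma}

\begin{proof}
Take $\|x\|=1$. Given a unit vector $h$, change its phase so that
$\ip{x}{h}\ge0$. Then $\dist(x+th,x)=t$ for $t>0$. Letting $t\to0$ in
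Condition~\ref{cond:stable} gives
$\kappa\le2\E|\ip{a}{x}\ip{a}{h}|\le2(h^*\Sigma h)^{1/2}$, which is the first claim.

Let $\Delta=yy^*-xx^*$. If $\|y\|\le4/\kappa$, then~\eqref{eq:dist} gives
$\|\Delta\|_1\le(5/\kappa)\dist(y,x)\le5\kappa^{-2}L(\Delta)$. Otherwise
$\|\Delta\|_1\le2\|y\|^2$, while
$L(\Delta)\ge\frac{\kappa^2}{4}\|y\|^2-1\ge\frac{3\kappa^2}{16}\|y\|^2$.
\end{proof}

The next lemma analyzes the search. It is an energy increment argument in the
spirit of Frieze and Kannan~\cite{FK}. A related idea, repeatedly collecting a
few eigenvectors that correlate with the unexplained part of a target, is used
by Diakonikolas et al.~\cite{DIKZ} for Gaussian multi-index models. Here the only
properties of $\mathcal C$ that matter are that it is closed and convex.

\begin{lemma}\label{lem:search}
If $xx^*\in\mathcal C$ and $0<\|x\|\le s$, then some node $z$ of the tree
satisfies $\|X_z-zz^*\|_F\le\tau s^2$.
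\end{lemma}

\begin{proof}
Rescale so that $s=1$. Suppose that a vector $z$ has $\|x-z\|\le1$ and that
$H=X_z-zz^*$ has $\|H\|_F>\tau$. Put $h=x-z$. Optimality of the projection gives
$\ip{H}{xx^*-X_z}\ge0$. Since $\|x+z\|\le3$,
\[
  \|H\|_F^2\le\ip{H}{xx^*-zz^*}=\Real\ip{x+z}{Hh}\le3\|Hh\|.
\]
If $\mu_j$ is the eigenvalue of $H$ belonging to $u_j$, it follows that
\[
  \sum_j\mu_j^2|\ip{u_j}{h}|^2\ge\frac{\tau^2}{9}\|H\|_F^2 .
\]
For $j>J$ we have $\mu_j^2\le\|H\|_F^2/J\le\tau^2\|H\|_F^2/18$, so these terms
contribute at most half of the right side. As $\sum_j\mu_j^2=\|H\|_F^2$, some
$j\le J$ has $|\ip{u_j}{h}|^2\ge\tau^2/18$. Choose $\omega\in\Omega$ with
$\Real\ip{\omega u_j}{h}\ge|\ip{u_j}{h}|/\sqrt2\ge\tau/6$. The child
$z'=z+\frac\tau6\omega u_j$ then satisfies
\[
  \|x-z'\|^2\le\|x-z\|^2-\tau^2/36 .
\]
At the root the squared distance is at most $1$, so this step can be repeated at
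most $36/\tau^2$ times.
\end{proof}

We now prove the theorem in four steps.

\emph{Growth of $f$.} Since $\gamma\le\kappa^2/22$, Lemma~\ref{lem:stable} and
Conditions~\ref{cond:stable} and~\ref{cond:data} give, for all $y$,
\begin{equation}\label{eq:sharp}
  \lambda\|\xs\|\dist(y,\xs)\le f(y)-f(\xs)\le2\|yy^*-\Xs\|_1 .
\end{equation}
The upper bound is the triangle inequality together with
$\widehat\Sigma\preceq2I$.

\emph{The set $\mathcal C$.} Let $X\succeq0$ satisfy $F(X)\le F(\Xs)$. By
Condition~\ref{cond:data},
\[
  |\ip{\Sigma}{X-\Xs}|\le L(X-\Xs)\le\frac{\kappa^2}{8}(\tr X+\|\xs\|^2).
\]
Because $\frac{\kappa^2}4I\preceq\Sigma\preceq I$, this forces
$\frac{\kappa^2}{9}\|\xs\|^2\le\tr X\le\frac{9}{\kappa^2}\|\xs\|^2$. Hence
$\widehat X$ exists, and
\[
  \|\xs\|^2\le s^2\le81\kappa^{-4}\|\xs\|^2,\qquad\tau s^2\le\epsilon\|\xs\|^2 .
\]
Both $\widehat X$ and $\Xs$ have trace at most $s^2$. Condition~\ref{cond:data}
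therefore gives $F(\Xs)\le F(\widehat X)+2(1-2p)\gamma s^2$, which says that
$\Xs\in\mathcal C$. For any $X\in\mathcal C$ we have
$F(X)-F(\Xs)\le F(X)-F(\widehat X)\le2(1-2p)\gamma s^2$, and the same condition
yields
\begin{equation}\label{eq:fit}
  L(X-\Xs)\le4\gamma s^2=\tau s^2\le\epsilon\|\xs\|^2 .
\end{equation}

\emph{The initial point.} Let $z$ be the node given by Lemma~\ref{lem:search},
and write $X_z=y_zy_z^*+W$. By Weyl's inequality the second eigenvalue of $X_z$
is at most $\tau s^2$, so $0\preceq W\preceq\epsilon\|\xs\|^2I$. Now~\eqref{eq:fit}
and identifiability give $\dist(y_z,\xs)\le\delta\|\xs\|$. By~\eqref{eq:sharp},
\eqref{eq:dist} and the choice of $x_0$,
\[
  \lambda\|\xs\|\dist(x_0,\xs)\le f(y_z)-f(\xs)\le6\delta\|\xs\|^2 .
\]
Thus $\dist(x_0,\xs)\le\frac\lambda8\|\xs\|$.

\emph{The iteration.} This step is the argument of~\cite[Theorem 1]{DR}. We have
$|f(y)-f_z(y)|\le(y-z)^*\widehat\Sigma(y-z)\le2\|y-z\|^2$. Comparing $x_{k+1}$
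with the point $\omega\xs$ nearest to $x_k$ gives
\[
  f(x_{k+1})\le f_{x_k}(x_{k+1})+2\|x_{k+1}-x_k\|^2
  \le f(\xs)+4\dist(x_k,\xs)^2 .
\]
By~\eqref{eq:sharp}, the numbers $d_k=4\dist(x_k,\xs)/(\lambda\|\xs\|)$ satisfy
$d_{k+1}\le d_k^2$. Since $d_0\le\frac12$ and $\lambda\le1$, the theorem
follows.\qed

\section{Identifiable signals}\label{sec:identifiable}

This section concerns the distribution of $a$ alone. We verify
Condition~\ref{cond:ident} by reweighting that distribution toward vectors nearly
orthogonal to the signal. Such vectors also underlie the initializers
of~\cite{CFL,WGE,DR}, and the reweighted matrix plays the role of an approximate
dual certificate~\cite{CSV,CL}. Those arguments need the signal to be the only
direction with a small eigenvalue. We can allow any bounded number of them.

\begin{lemma}\label{lem:cert}
Let $x$ be $\kappa$-stable and let $w:\F^n\to[0,1]$ be measurable. Suppose that
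$Y=\E[w(a)aa^*]$ has at most $r$ eigenvalues smaller than $\beta>0$, and that
$x^*Yx\le\frac12\kappa\delta\beta\|x\|^2$. Then $x$ is
$(\delta,\epsilon)$-identifiable whenever
$\epsilon(1+r+1/\beta)\le\frac12\kappa\delta$.
\end{lemma}

\begin{proof}
Take $\|x\|=1$, and let $y,W$ be as in Condition~\ref{cond:ident}. We have
$Y\succeq\beta(I-P)$ for an orthogonal projection $P$ of rank at most $r$. Hence
\[
  \beta(\tr W-r\epsilon)\le\ip{Y}{yy^*+W}\le x^*Yx+L(yy^*+W-xx^*)
  \le\tfrac12\kappa\delta\beta+\epsilon .
\]
By stability,
$\kappa\dist(y,x)\le L(yy^*-xx^*)\le\epsilon+\tr W\le\kappa\delta$.
\end{proof}

\subsection{Most signals}

For a random signal, a suitable weight always exists. Let $g$ be a standard
Gaussian vector in $\F^n$.

\begin{proposition}\label{prop:most}
Let $\kappa,\delta,\sigma\in(0,1]$ and $\|\bar x\|\le1$. Assume either that
$\bar x=0$, or that $\|a\|\ge\sigma\sqrt n$ almost surely. There are
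$\epsilon,c>0$, depending only on $q,\kappa,\delta,\sigma$, such that
$x=\bar x+\sigma g/\sqrt n$ satisfies
\[
  \P\big(x\text{ is $\kappa$-stable but not $(\delta,\epsilon)$-identifiable}\big)
  \le3e^{-cn}.
\]
\end{proposition}

When $\bar x=0$, the direction of $x$ is uniform on the sphere. The proof is in
Appendix~\ref{app:most}. It regards the matrix $Y$ of Lemma~\ref{lem:cert} as a
function of $g$, whose mean is well conditioned. The fluctuations of $Y$ are
governed by an integral operator with kernel of size $|\ip{a}{a'}|^2/n$, where
$a'$ is an independent copy of $a$. As soon as $q>2$, the singular values of this
operator decay at a rate independent of $n$. Thus $Y$ differs appreciably from
its mean in only boundedly many directions.

Hall and Li~\cite{HallLi} and Leeb~\cite{Leeb} showed, under further regularity
assumptions, that conditional moments given a typical projection are nearly
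those of a Gaussian. Proposition~\ref{prop:most} needs a weaker conclusion and
obtains it without those assumptions.

\subsection{All signals}

There are no exceptions when the two-dimensional marginals put mass everywhere
near the origin. Conditions of this form are familiar from the learning of
halfspaces~\cite{DKTZ}.

\begin{assumption}\label{as:density}
There is $\rho\in(0,1]$ such that, for all orthonormal $u,v$, the law of
$(\ip{a}{u},\ip{a}{v})$ is at least $\rho$ times the uniform distribution on
$\{(t_1,t_2)\in\F^2:|t_1|,|t_2|\le\rho\}$.
\end{assumption}

\begin{example}[Log-concave and smoothed measurements]\label{ex:logconcave}
Let $a$ be centered, isotropic and log-concave, with $\C^n$ identified with
$\R^{2n}$. Its marginals have the same properties. In real dimension at most
four, such a law has bounded third moments and a density bounded below on a
fixed ball around the origin~\cite[Section 5]{LV}. Assumptions~\ref{as:moment}
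and~\ref{as:density} therefore hold with numerical constants. This covers the
uniform distribution on every convex body in isotropic position.

Next let $a=a^\circ+\sigma g$, where $a^\circ$ is independent of $g$ and satisfies
Assumption~\ref{as:moment}. With probability at least $1/2$ we have
$|\ip{a^\circ}{u}|^2+|\ip{a^\circ}{v}|^2\le4$, so Assumption~\ref{as:density}
holds with $\rho$ independent of $n$ and of the law of $a^\circ$.
\end{example}

The following result is proved in Appendix~\ref{app:all}.

\begin{proposition}\label{prop:all}
Under Assumption~\ref{as:density}, every nonzero signal is $c_0\rho^3$-stable,
where $c_0\in(0,1]$ is a numerical constant. For each $\delta>0$ there is
$\epsilon=\epsilon(\rho,\delta)>0$ such that every nonzero signal is
$(\delta,\epsilon)$-identifiable.
\end{proposition}

\subsection{Two examples}

The first example shows that Condition~\ref{cond:ident} can hold when neither
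PhaseLift nor an extreme eigenvector determines the signal. Both examples are
real.

\begin{example}[Measurements on a cone]
Let $n\ge5$ and $a=(\xi,g_2,\dots,g_n)$, where $\xi=\pm\sqrt{(g_2^2+g_3^2)/2}$
has an independent uniform sign. This vector is isotropic and sub-Gaussian. For
$\xs=e_1$, the matrix $(e_2e_2^*+e_3e_3^*)/2$ has the same trace and the same
measurements as $\Xs$. Moreover, for every bounded function $\varphi$, the matrix
$\E[\varphi(\xi^2)aa^*]$ acts as a scalar on the span of $e_1,e_2,e_3$.

Nevertheless every signal is stable and identifiable. Let $\|x\|=1$ and
$\Delta=yy^*-xx^*$. After a rotation of the last $n-3$ coordinates, $\Delta$ is
supported on the first five. On such matrices, the seminorm
$(\Delta,t)\mapsto\E|a^*\Delta a+t|$ vanishes only if $t=0$ and $\Delta$ is a
multiple of $\mathrm{diag}(2,-1,-1,0,0)$. Our $\Delta$ has rank at most two, so
compactness gives $\E|a^*\Delta a+t|\ge c(\|\Delta\|_F+|t|)$ with $c$ numerical.
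The case $t=0$ is stability. Now let $0\preceq W\preceq\epsilon I$ and $t=\tr W$.
Since $a$ consists of independent centered blocks of size at most three,
$\mathrm{Var}(a^*Wa)\le C\|W\|_F^2\le C\epsilon t$. Hence
\[
  L(\Delta+W)\ge c(\|\Delta\|_F+t)-\sqrt{C\epsilon t}\ge c\|\Delta\|_F-C'\epsilon .
\]
By~\eqref{eq:dist}, $x$ is $(C''\epsilon,\epsilon)$-identifiable for every
$\epsilon>0$.
\end{example}

The second example exhibits an exceptional signal, and suggests that such signals
are a real obstacle.

\begin{example}[A planted sign vector]\label{ex:planted}
Let $\|\xs\|=1$ and $a=\pm\xs+(I-\xs\xs^*)g$, with an independent uniform sign.
This vector is isotropic and sub-Gaussian. It satisfies
$\P(|\ip{a}{v}|\le t)\le Ct$ for unit $v$, so every signal is stable. However,
$L(I/n-\Xs)\le\sqrt{2/n}$. Taking $y=0$ and $W=I/n$ shows that $\xs$ is not
$(\delta,\epsilon)$-identifiable if $\delta<1$ and $\epsilon\ge\sqrt{2/n}$.

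Here every $b_i$ equals $1$. When the distribution is unknown, recovering $\xs$
means finding a sign vector planted in a random $n$-dimensional subspace of
$\R^m$. Low-degree polynomial tests fail to detect such a vector when
$m\le n^{2-\eta}$ for a fixed $\eta>0$~\cite{MW}. Lattice reduction does find it,
from data known to exponential precision~\cite{ZSWB}. We therefore offer this
example as evidence only, and prove no hardness theorem.
\end{example}

\section{Phase retrieval with outliers}\label{sec:outliers}

It remains to verify Condition~\ref{cond:data}. The following model contains
both corruption models of~\cite{DR}, and also allows some outliers at adversarial
positions.

\begin{model}\label{model}
We have $b_i=|\ip{a_i}{\xs}|^2$ for $i\notin\mathcal I_1\cup\mathcal I_2$. The
set $\mathcal I_1$ has at most $pm$ elements and is independent of
$a_1,\dots,a_m$. The set $\mathcal I_2$ has at most $\alpha m$ elements. The
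signal, the set $\mathcal I_2$ and all corrupted values may depend arbitrarily on
$\mathcal I_1$ and on $a_1,\dots,a_m$.
\end{model}

\subsection{Growth of the lifted objective}

\begin{proposition}\label{prop:data}
Let $p<1/2$ and $\gamma\in(0,1]$, and suppose that
$\Sigma\succeq\frac{\kappa^2}{4}I$. There are $\alpha>0$ and $C<\infty$,
depending only on $q,\kappa,p,\gamma$, with the following property. If $m\ge Cn$,
then with probability at least $1-C/m$ the data are $(p,\gamma)$-regular for
$\xs$, simultaneously for all signals and corruptions in Model~\ref{model}. If
$a$ is sub-Gaussian, the probability is at least $1-Ce^{-cm}$, with $C$ and $c>0$
depending also on the sub-Gaussian norm.
\end{proposition}

The proof is in Appendix~\ref{app:data}. Inliers and outliers contribute their
respective shares of the same seminorm $L(\Delta)$, with opposite signs. This
produces the factor $1-2p$.

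\subsection{Summary and recovery guarantees}

\begin{theorem}\label{thm:main}
Fix $q>2$, $\kappa\in(0,1]$ and $p\in[0,\frac12)$. There are positive constants
$\epsilon,\alpha,c,C$, depending only on $q,\kappa,p$, for which the following
holds. For every distribution on $\R^n$ or $\C^n$ satisfying
Assumption~\ref{as:moment}, there is a cone $\mathcal E$ whose intersection with
the unit sphere has uniform measure at most $3e^{-cn}$. If $m\ge Cn$, then with
probability at least $1-C/m$, Algorithm~\ref{alg} satisfies
\[
  \dist(x_k,\xs)\le2^{-2^k}\|\xs\|\qquad\text{for all }k\ge0,
\]
simultaneously for all $\kappa$-stable $\xs\notin\mathcal E$ and all corruptions
in Model~\ref{model}.

The following also hold, with the constants depending in addition on the
parameter of the respective hypothesis.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{as:density} and with $\kappa=c_0\rho^3$, the
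  conclusion holds for every nonzero signal. In particular this is so for all
  centered isotropic log-concave distributions, with constants depending only on
  $p$.
\item[(ii)] If $\|a\|\ge\sigma\sqrt n$ almost surely for some $\sigma\in(0,1]$,
  then $\P(\bar x+\sigma g/\sqrt n\in\mathcal E)\le3e^{-cn}$ for every unit
  vector $\bar x$.
\item[(iii)] If $a$ is sub-Gaussian, the probability of success is at least
  $1-Ce^{-cm}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Define $\delta$ by~\eqref{eq:constants}. It depends only on $\kappa$ and $p$.
Take $\epsilon\le1$ from Proposition~\ref{prop:most} with $\bar x=0$ and
$\sigma=1$. For (i) or (ii), decrease $\epsilon$ as required by
Proposition~\ref{prop:all} or by the second case of Proposition~\ref{prop:most}.
Let $\mathcal E$ consist of the signals that are $\kappa$-stable but not
$(\delta,\epsilon)$-identifiable. The two propositions give the bounds on
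$\mathcal E$, and show in case (i) that $\mathcal E$ is empty and every nonzero
signal is $\kappa$-stable.

If no signal is $\kappa$-stable, there is nothing more to prove. Otherwise
$\Sigma\succeq\frac{\kappa^2}{4}I$ by Lemma~\ref{lem:stable}. Apply
Proposition~\ref{prop:data} with $\gamma$ as in~\eqref{eq:constants}, and then
Theorem~\ref{thm:det}.
\end{proof}

The order $m\asymp n$ is optimal. So is the range $p<1/2$, since at $p=1/2$ the
outliers can be the exact measurements of a second signal. The generality has a
price: the constants, above all the size of the search tree, are far too large
for Algorithm~\ref{alg} to be used as written. The fraction $\alpha$ is also
small, and does not compete with the Gaussian thresholds of~\cite{HLX} for
adversarial positions.

\appendix

\section{Proofs for identifiable signals}

\subsection{Proof of Proposition~\ref{prop:most}}\label{app:most}

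We use a Poincar\'e inequality for Schatten norms. See Huang and
Tropp~\cite{HuTr} for a general theory of such inequalities.

\begin{lemma}\label{lem:poincare}
Let $Y$ be a smooth map from $\R^N$ to the Hermitian matrices, with bounded first
derivatives, and let $g$ be standard Gaussian. Put
$\Gamma=\sum_{j\le N}(\partial_jY)^2$. For every integer $\ell\ge1$,
\[
  \E\tr\big(Y(g)-\E Y(g)\big)^{2\ell}\le(5\ell)^\ell\,\E\tr\Gamma(g)^\ell .
\]
\end{lemma}

\begin{proof}
The Maurey--Pisier inequality~\cite[Theorem 2.2]{Pisier} states that, for convex
$\Phi$ and an independent copy $g'$ of $g$,
\[
  \E\Phi\big(Y(g)-\E Y(g)\big)\le
  \E\Phi\Big(\frac\pi2\sum_jg_j'\,\partial_jY(g)\Big).
\]
Take $\Phi(H)=\tr H^{2\ell}$. Conditionally on $g$, apply the noncommutative
Khintchine inequality~\cite{Buchholz}, which gives
$\E\tr(\sum_jg_j'H_j)^{2\ell}\le(2\ell-1)^\ell\tr(\sum_jH_j^2)^\ell$ for fixed
Hermitian $H_j$. Finally, $\frac{\pi^2}4(2\ell-1)\le5\ell$.
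\end{proof}

The next lemma will bound $\Gamma$. It is a weak form of the classical singular
value estimates for integral operators. Recall that $2<q\le4$ and that $a'$ is an
independent copy of $a$.

\begin{lemma}\label{lem:kernel}
Let $K$ be a bounded measurable kernel on $\F^n\times\F^n$ with
$|K(u,v)|=|K(v,u)|$. Suppose that $\E|K(u,a)|^{q/2}\le M^{q/2}$ for every $u$. Then
\[
  s_j\big(\E[K(a,a')\,aa'^*]\big)\le2Mj^{-(1-2/q)}\qquad\text{for all }j\ge1 .
\]
\end{lemma}

\begin{proof}
We may take $M=1$. Let $\mathsf K$ be the integral operator with kernel $K$ on
$L^2$ of the law of $a$. Define $U:\F^n\to L^2$ by $(Uv)(a)=\ip{a}{v}$. Then
$\|U\|\le1$ and the matrix in question is $U^*\mathsf KU$, so it is enough to bound
$s_j(\mathsf K)$.

Split $K$ according to whether $|K|>t$. The large part has absolute row and
column integrals at most $t^{1-q/2}$. By the Schur test its operator norm is at
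most $t^{1-q/2}$. The small part has squared Hilbert--Schmidt norm at most
$t^{2-q/2}$. Therefore
\[
  s_j(\mathsf K)\le t^{1-q/2}+\big(t^{2-q/2}/j\big)^{1/2}.
\]
Take $t=j^{2/q}$.
\end{proof}

We turn to the proposition. If there is no $\kappa$-stable signal it is trivial,
so by Lemma~\ref{lem:stable} we may assume $\Sigma\succeq\frac{\kappa^2}{4}I$. We
write $\E_a$ and $\E_g$ for expectation over the measurement vector and over the
signal. All constants below depend only on $q,\kappa,\delta,\sigma$.

\emph{Step 1: the weight.} Choose $R$ with $(2/R^2)^{1-2/q}\le\kappa^2/8$, and let
\[
  G=\{u\in\F^n:\|u\|\le R\sqrt n,\ |\ip{u}{\bar x}|\le R\}.
\]
Markov's inequality gives $\P(a\notin G)\le2/R^2$. By~\eqref{eq:ui},
$\E[aa^*\ind_G(a)]\succeq\frac{\kappa^2}{8}I$.

Put $\theta=\kappa\delta/2$ and $\eta=\kappa\sigma\sqrt\theta/16$. Fix a smooth
function $\psi:\F\to[0,1]$ that equals $1$ for $|t|\le\eta/2$, vanishes for
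$|t|\ge\eta$, and has gradient bounded by $\Lambda=4/\eta$.

For $u\in G$, the variable $\ip{u}{x}$ is Gaussian. Its mean has modulus at most
$R$, and its real coordinates have standard deviation $\sigma\|u\|/\sqrt n\le R$.
In the first case of the proposition the mean is zero. In the second case we
remove from $G$ the null set $\{\|u\|<\sigma\sqrt n\}$, and the standard deviation
is then at least $\sigma^2$. In both cases there is a constant $\beta_0>0$ such
that $\E_g\psi(\ip{u}{x})\ge\beta_0$ for all $u\in G$. Define
\[
  \nu(u)=\frac{\beta_0}{\E_g\psi(\ip{u}{x})}\ \text{ on }G,\qquad
  \nu(u)=0\ \text{ off }G,
\]
and set
\[
  w_g(u)=\nu(u)\,\psi\big(\ip{u}{\bar x+\sigma g/\sqrt n}\big),\qquad
  Y(g)=\E_a[w_g(a)aa^*].
\]
Then $0\le w_g\le1$ and $\E_gw_g=\beta_0\ind_G$. With $\beta=\beta_0\kappa^2/32$,
\begin{equation}\label{eq:meanY}
  \E_gY(g)\succeq4\beta I .
\end{equation}
Regarding $\F^n$ as a real Euclidean space, we have
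\begin{equation}\label{eq:grad}
  \nabla_gw_g(u)=\chi_g(u)\,u/\sqrt n,\qquad\text{where }\chi_g(u)\in\F
  \text{ and }|\chi_g(u)|\le\Lambda\ind_G(u).
\end{equation}
Since $G$ is bounded, we may differentiate under $\E_a$.

\emph{Step 2: fluctuations occupy few directions.} By~\eqref{eq:grad}, the matrix
$\Gamma$ of Lemma~\ref{lem:poincare} is $\Gamma(g)=\E_{a,a'}[K_g(a,a')\,aa'^*]$, where
\[
  K_g(u,v)=\frac1n\,\ip{u}{v}\,\Real\ip{\chi_g(u)u}{\chi_g(v)v}.
\]
This kernel vanishes outside $G\times G$, has symmetric modulus, and satisfies
$|K_g(u,v)|\le\Lambda^2|\ip{u}{v}|^2/n$. By Assumption~\ref{as:moment},
Lemma~\ref{lem:kernel} applies with $M=\Lambda^2R^2$. For
$\ell=\lceil2q/(q-2)\rceil$ and every $g$, we obtain
\[
  \tr\Gamma(g)^\ell\le(2M)^\ell\sum_{j\ge1}j^{-2}\le2(2M)^\ell .
\]
Lemma~\ref{lem:poincare} now gives
$\E_g\tr(Y-\E_gY)^{2\ell}\le C_0:=2(10\ell M)^\ell$. Let
$r=\lceil C_0\beta^{-2\ell}\rceil$. By Jensen's inequality,
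\begin{equation}\label{eq:sr}
  \E_g\,s_{r+1}(Y-\E_gY)\le(C_0/r)^{1/(2\ell)}\le\beta .
\end{equation}

\emph{Step 3: concentration.} We claim that, with probability at least
$1-e^{-cn}$, the matrix $Y(g)$ has at most $r$ eigenvalues smaller than $\beta$.
We may assume $r<n$. Let $\mu(g)$ be the $(r+1)$st smallest eigenvalue of $Y(g)$.
By~\eqref{eq:meanY}, \eqref{eq:sr} and Weyl's inequality, $\E_g\mu\ge3\beta$.

Choose $T$ with $T^{1-q/2}=\beta$, and truncate the Courant--Fischer formula for
$\mu$ by setting
\[
  \tilde\mu(g)=\sup_{\operatorname{codim}V=r}\ \inf_{v\in V,\ \|v\|=1}\
  \E_a\big[w_g(a)\min\{|\ip{a}{v}|^2,T\}\big].
\]
By~\eqref{eq:ui}, $\mu-\beta\le\tilde\mu\le\mu$, so $\E_g\tilde\mu\ge2\beta$.
By~\eqref{eq:grad}, the derivative of the inner expectation in a unit direction
$\zeta$ has modulus at most
$\Lambda T\,\E|\ip{a}{\zeta}|/\sqrt n\le\Lambda T/\sqrt n$. Thus $\tilde\mu$ is
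$\Lambda T/\sqrt n$-Lipschitz, and Gaussian concentration gives
\[
  \P(\mu<\beta)\le\P(\tilde\mu<\E_g\tilde\mu-\beta)
  \le\exp\Big(-\frac{\beta^2n}{2\Lambda^2T^2}\Big).
\]
This proves the claim.

\emph{Step 4: the signal direction.} The function $g\mapsto\E_aw_g(a)$ is
$\Lambda/\sqrt n$-Lipschitz and has mean at most $\beta_0$. It is therefore at
most $2\beta_0$ with probability at least $1-e^{-cn}$. By Anderson's inequality,
$\P(\|x\|<\sigma/2)\le\P(\|g\|<\sqrt n/2)\le e^{-cn}$. Since $w_g(u)$ vanishes
unless $|\ip{u}{x}|\le\eta$, outside these two exceptional events we have
\[
  x^*Y(g)x\le2\eta^2\beta_0=\frac{64\eta^2}{\kappa^2}\beta
  =\theta\beta\,\frac{\sigma^2}{4}\le\tfrac12\kappa\delta\beta\|x\|^2 .
\]
So with probability at least $1-3e^{-cn}$, the weight $w_g$ meets the
requirements of Lemma~\ref{lem:cert}. The proposition follows with
$\epsilon=\theta/(1+r+1/\beta)$.\qed

\subsection{Proof of Proposition~\ref{prop:all}}\label{app:all}

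Let $\|x\|=1$. For any $y$, the matrix $\Delta=yy^*-xx^*$ is supported on the span
of two orthonormal vectors $u,v$, and $a^*\Delta a$ is a Hermitian form in
$(\ip{a}{u},\ip{a}{v})$. The mean modulus of such a form on
$\{|t_1|,|t_2|\le1\}$ is a norm on the $2\times2$ Hermitian matrices. By
equivalence of norms, scaling and Assumption~\ref{as:density},
$L(\Delta)\ge c\rho^3\|\Delta\|_F$. Stability with $\kappa=c_0\rho^3$ now follows
from~\eqref{eq:dist}.

Let $N=\lceil12/(\rho\kappa\delta)\rceil+1$ and $\eta_j=\rho N^{-j}$. The $N$
events $\{\eta_{j+1}<|\ip{a}{x}|\le\eta_j\}$, $0\le j<N$, are disjoint. Fix $j$
for which this event has probability at most $1/N$, and set
\[
  \eta=\eta_j,\qquad\beta=\rho\eta^2/3,\qquad
  Y=\E\big[aa^*\ind\{|\ip{a}{x}|\le\eta\}\big].
\]
Then
\[
  x^*Yx\le\frac{\eta^2}{N}+\frac{\eta^2}{N^2}\le\frac{6\beta}{\rho N}
  \le\tfrac12\kappa\delta\beta .
\]
For a unit vector $v\perp x$, Assumption~\ref{as:density} gives
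$v^*Yv\ge\rho\cdot(\eta/\rho)^2\cdot\rho^2/3=\beta$, over either field. So $Y$ has
at most one eigenvalue smaller than $\beta$. Since $\beta\ge\rho^3N^{-2N}/3$,
Lemma~\ref{lem:cert} gives the result with $\epsilon$ depending only on $\rho$ and
$\delta$.\qed

\section{Proof of Proposition~\ref{prop:data}}\label{app:data}

We need the following covariance estimate.

\begin{lemma}[Tikhomirov~\cite{Tikh}]\label{lem:tikh}
Let $2<q\le4$ and $m\ge2N$. Let $\xi_1,\dots,\xi_m$ be i.i.d.\ centered vectors
in $\R^N$ with identity covariance and $\E|\ip{\xi_1}{v}|^q\le B$ for all unit
$v$. With probability at least $1-1/N$,
\[
  \Big\|\frac1m\sum_i\xi_i\xi_i^*-I\Big\|\le C(q,B)\Big[
  \frac1m\max_i\|\xi_i\|^2
  +\Big(\frac Nm\Big)^{1-2/q}\Big(1+\log^4\frac mN\Big)\Big].
\]
\end{lemma}

Condition on $\mathcal I_1$. Put $\eta=(1-2p)\gamma/42$, choose $T$ with
$T^{1-q/2}=\eta$, and set $\alpha=\eta/T$. Let
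$\tilde a=a\,\ind\{\|a\|^2\le\sqrt{mn}\}$, define $\tilde a_i$ in the same way,
and let $\widetilde\Sigma=\E[\tilde a\tilde a^*]$. Then
$\widehat\Sigma=\frac1m\sum_i\tilde a_i\tilde a_i^*$. Markov's inequality gives
$\P(\tilde a\ne a)\le\sqrt{n/m}$. By~\eqref{eq:ui}, once $m/n$ is large,
\begin{equation}\label{eq:trunc}
  \widetilde\Sigma\succeq\frac{\kappa^2}{8}I,\qquad
  \big|\E|\tilde a^*\Delta\tilde a|-L(\Delta)\big|\le\eta\|\Delta\|_1
  \quad\text{for all Hermitian }\Delta.
\end{equation}

\emph{Step 1: the sample covariance.} Multiply $\tilde a$ by an independent
uniform element $\omega$ of $\Omega$. As a real vector, $\omega\tilde a$ is
centered and has covariance between $\frac{\kappa^2}{16}I$ and $I$. Whiten it,
and append independent uniform signs to reach dimension $N=\lfloor c_1m\rfloor$.
The resulting vector $\xi$ satisfies the hypotheses of Lemma~\ref{lem:tikh} with
$B=B(q,\kappa)$, and $\|\xi\|^2\le16\kappa^{-2}\sqrt{mn}+N$.

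Choose first $c_1$ small and then $m/n$ large, so that $N\ge2n$ and the bound in
Lemma~\ref{lem:tikh} is at most $\eta/2$. Restrict to the original coordinates and
undo the whitening. In the complex case, use also that $|\ip{\tilde a}{v}|^2$ is
the sum of the squares of $\Real\ip{\omega\tilde a}{v}$ and
$\Real\ip{\omega\tilde a}{\sqrt{-1}\,v}$. With probability at least $1-C/m$, this
gives
\begin{equation}\label{eq:cov}
  \|\widehat\Sigma-\widetilde\Sigma\|\le\eta ,
\end{equation}
and in particular $\widehat\Sigma\preceq2I$. If $a$ is sub-Gaussian, then so is
$\tilde a$, and~\eqref{eq:cov} holds with probability at least $1-2e^{-cm}$
by~\cite[Theorem 5.39 and Remark 5.40]{Vershynin}.

\emph{Step 2: truncated quadratic forms.} Let
$\mathcal D=\{X\succeq0:\tr X\le1\}$ and $\phi_X(u)=\min\{u^*Xu,T\}$. For a fixed
set $S\subset\{1,\dots,m\}$ and a class $\mathcal F$ of functions, write
\[
  \mathfrak R(\mathcal F)=\E\sup_{\varphi\in\mathcal F}
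  \Big|\frac1m\sum_{i\in S}\varepsilon_i\varphi(\tilde a_i)\Big|,
\]
where the $\varepsilon_i$ are independent uniform signs. By the contraction
principle~\cite[Theorem 4.12]{LT}, composing a class with a $\Lambda$-Lipschitz
function that vanishes at zero multiplies $\mathfrak R$ by at most $2\Lambda$.

Since $\E\|\tilde a\|^2\le n$, the functions $u\mapsto|\Real\ip{u}{v}|$ with
$\|v\|\le1$ have $\mathfrak R\le2\sqrt{n/m}$. For $X\in\mathcal D$,
\[
  \sqrt{u^*Xu}=\sqrt{\pi/2}\ \E_g|\Real\ip{u}{X^{1/2}g}|
  \qquad\text{and}\qquad\E_g\|X^{1/2}g\|\le\sqrt2 .
\]
Hence the functions $u\mapsto\sqrt{u^*Xu}$ have $\mathfrak R\le2\sqrt{\pi n/m}$.
Contract with $t\mapsto\min\{t^2,T\}$, take differences, and contract with
$t\mapsto|t|$. This shows that the functions $|\phi_X-\phi_{X'}|$ with
$X,X'\in\mathcal D$ have $\mathfrak R\le C\sqrt{Tn/m}$.

These functions take values in $[0,T]$. For $m/n$ large, symmetrization and the
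bounded differences inequality show that, with probability at least
$1-2e^{-cm}$,
\begin{equation}\label{eq:lln}
  \Big|\frac1m\sum_{i\in S}|\phi_X-\phi_{X'}|(\tilde a_i)
  -\frac{|S|}{m}\,\E|\phi_X-\phi_{X'}|(\tilde a)\Big|\le\eta
\end{equation}
for all $X,X'\in\mathcal D$ and for both $S=\mathcal I_1$ and
$S=\mathcal I_1^c$. From now on we assume~\eqref{eq:cov} and~\eqref{eq:lln}.
Neither event involves the signal or the corruptions.

\emph{Step 3: removing the truncation.} Take $X'=0$ in~\eqref{eq:lln} and add the
two choices of $S$. With~\eqref{eq:cov} and~\eqref{eq:ui}, this gives, for
$X\in\mathcal D$,
\begin{equation}\label{eq:tail}
  \frac1m\sum_{i=1}^m(\tilde a_i^*X\tilde a_i-T)_+
  =\ip{\widehat\Sigma}{X}-\frac1m\sum_{i=1}^m\phi_X(\tilde a_i)
  \le\E(\tilde a^*X\tilde a-T)_++3\eta\le4\eta .
\end{equation}
Let $\|\Delta\|_1=1$ and write $\Delta=X-X'$ with $X,X'\in\mathcal D$. For every
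$u$,
\[
  \Big||u^*\Delta u|-|\phi_X-\phi_{X'}|(u)\Big|\le(u^*Xu-T)_++(u^*X'u-T)_+ .
\]
Write $Q(S)=\frac1m\sum_{i\in S}|\tilde a_i^*\Delta\tilde a_i|$. Applying in turn
\eqref{eq:tail}, \eqref{eq:lln}, \eqref{eq:ui} and~\eqref{eq:trunc}, we obtain
\[
  \Big|Q(S)-\frac{|S|}{m}L(\Delta)\Big|\le(8+1+2+1)\eta=12\eta
  \qquad\text{for }S=\mathcal I_1,\ \mathcal I_1^c .
\]
By~\eqref{eq:tail} again, every set $\mathcal I_2$ with at most $\alpha m$
elements has $Q(\mathcal I_2)\le\alpha T+8\eta=9\eta$.

\emph{Step 4: conclusion.} When $\Xs$ is replaced by $\Xs+\Delta$, the $i$th term
of $mF$ increases by exactly $|\tilde a_i^*\Delta\tilde a_i|$ if $b_i$ is
uncorrupted. Otherwise it decreases by at most this amount. Therefore
\[
  F(\Xs+\Delta)-F(\Xs)\ge Q(\mathcal I_1^c)-Q(\mathcal I_1)-2Q(\mathcal I_2)
  \ge(1-2p)L(\Delta)-42\eta\|\Delta\|_1 .
\]
The first inequality holds for every $\Delta$, and the second extends from
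$\|\Delta\|_1=1$ by homogeneity. Since $42\eta=(1-2p)\gamma$, this is
Condition~\ref{cond:data}.\qed

\end{document}
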